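# On the conductance profile of order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonempty set containing a fraction $x$ of the linear extensions of an $n$-element poset, and let $C(X)$ count the adjacent transpositions leading from $X$ to the other extensions. We prove that $C(X)/|X|\ge\psi_n(x)$, where $\psi_n$ is an explicit function built from multinomial coefficients and is piecewise linear in $\ln(1/x)$. In particular, $C(X)/|X|\ge n^{-1}\log_2(1/x)$. On the antichain, the bound $\psi_n$ is attained at each of its $n$ nodes, and it is attained within a factor $1+o(1)$ as $x\to0$, uniformly in $n$. This solves the edge-isoperimetric problem for the permutahedron exactly at the sizes of its balanced faces, and asymptotically at all sizes $o(n!)$. We also determine the least conductance of an order Markov chain on $n$ elements within a factor $2\ln2$.

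## 1. An isoperimetric inequality for linear extensions and a lower bound on the conductance profile

Fix a poset $A$ on $n\ge2$ elements. We write its linear extensions as sequences $e=(e(1),\dots,e(n))$ and denote their set by $E=E(A)$. Two extensions are *$k$-neighbours* if they differ by the transposition of positions $k$ and $k+1$. The *order Markov chain* of Karzanov and Khachiyan [KK] moves to each neighbour of the current extension with probability $1/(2n-2)$, and otherwise stays put.

For $X\subseteq E$, let $C_k(X)$ be the number of pairs of $k$-neighbours $e\in X$, $g\in E-X$. For nonempty $X$, put
$$
C(X)=\sum_{k=1}^{n-1}C_k(X),\qquad c(X)=\frac{C(X)}{|X|},
$$
and call $x=|X|/|E|$ the *density* of $X$. The conductance of the chain is
$$
\alpha=\frac1{2n-2}\min\{c(X): 1\le |X|\le |E|/2\}.
$$
More generally, for $1/n!\le x\le1$, let $\Phi_n(x)$ be the minimum of $c(X)$ over all $n$-element posets and all nonempty sets of density at most $x$. Apart from the factor $2n-2$, this is the worst conductance profile of an order Markov chain.

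Karzanov and Khachiyan obtained $\alpha\ge2^{-3/2}n^{-5/2}$ from an isoperimetric inequality for convex bodies, and predicted that the true order is $n^{-2}$. Dyer and Frieze [DF] confirmed this: their inequality, applied to the order polytope in the maximum norm, gives $c(X)\ge1/n$ for $x\le1/2$. Bounds sensitive to the size of the set were developed in [MS] and [KLM], and Montenegro [Mo] found the optimal ones for general convex bodies. For the order polytope, Theorem 1.1 and Corollaries 3.1 and 4.2 of [Mo] give
$$
c(X)\ge(1-o(1))\frac{\ln(1/x)}{2n}\quad(x\to0),\qquad
c(X)\ge\tfrac14x^{-1/n}\quad(x\le2^{-n}).\tag{1.1}
$$
These bounds have the right order of magnitude, and our aim is the extremal function itself. We do not improve the total variation mixing time, which is $O(n^3\log n)$ by the coupling arguments of Bubley and Dyer [BD] and Wilson [Wi].

For $m\ge0$ and $r\ge1$, let
$$
M(m,r)=\max\Big\{\frac{m!}{m_1!\cdots m_r!}\ :\ m_i\ge0,\ m_1+\dots+m_r=m\Big\}.
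$$
The maximum is attained exactly when the parts are *balanced*, that is, differ by at most one. We have $1=M(n,1)<\dots<M(n,n)=n!$. Define $\Lambda_n$ on $[0,n-1]$ by linear interpolation between the values
$$
\Lambda_n(r-1)=\ln M(n,r),\qquad r=1,\dots,n,
$$
and put
$$
\psi_n(x)=\Lambda_n^{-1}\big(\ln(1/x)\big),\qquad 1/n!\le x\le1 .
$$

**Theorem 1.** *For every poset with $n$ elements and every nonempty $X\subseteq E$ of density $x$,*
$$
c(X)\ \ge\ \psi_n(x)\ \ge\ \max\Big\{\frac1n\log_2\frac1x,\ \ x^{-1/n}-1\Big\}.\tag{1.2}
$$

**Remark 1.** Let $A$ be an antichain, and split it into nonempty blocks $B_1,\dots,B_r$. The permutations listing first $B_1$, then $B_2$, and so on, form a *face* $X$, with $|X|=\prod|B_i|!$ and $c(X)=r-1$. Balanced blocks give equality in the first inequality of (1.2). Hence
$$
\Phi_n\big(1/M(n,r)\big)=r-1,\qquad r=1,\dots,n.
$$
In Section 2 we show that $\Phi_n(x)/\psi_n(x)\to1$ as $x\to0$, uniformly in $n$. In this limit, even the logarithmic bound in (1.2) exceeds the first bound in (1.1) by the factor $2/\ln2\approx2.89$.

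We derive Theorem 1 from an inequality that treats the positions separately. Write
$$
\beta_k=C_k(X)/|X|,\qquad w_d=\ln(1+1/d).
$$

**Theorem 2.** *For every poset with $n$ elements and every nonempty $X\subseteq E$,*
$$
\ln\frac{|E|}{|X|}\ \le\ \sum_{1\le i<j\le n}w_{j-i}\,\min\{1,\ \beta_i+\dots+\beta_{j-1}\}.\tag{1.3}
$$

The proof reveals a random member of $X$ one position at a time, as in the entropy proof of the edge-isoperimetric inequality for the cube [BLM, Chapter 4]. The main task is to compare the first element of a random member of $X$ with that of a random member of $E$. This takes three lemmas.

For a nonempty ideal (down-set) $I$ of $A$, let $q_I(a)$ be the proportion of the extensions of $I$ that begin with $a$. For a function $\varphi$ on $A$, write $q_I(\varphi)=\sum_aq_I(a)\varphi(a)$. Put $I_j(e)=\{e(1),\dots,e(j)\}$.

The first lemma uses Shepp's method [Sh] of applying the FKG inequality to order-preserving maps. It is a companion of Fishburn's inequality [Fi] for two minimal elements; see [CP, Theorem 1.1].

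**Lemma 1.** *If $I$ is an ideal with $j+1\ge2$ elements and $b$ is maximal in $I$, then*
$$
j\,q_{I-b}(a)\le(j+1)\,q_I(a)\qquad\text{for all }a.\tag{1.4}
$$

*Proof.* We may assume that $q_{I-b}(a)>0$. Then $a\ne b$, and $a$ is minimal in $I$.

For a poset $B$, let $\Omega(B)$ count the weakly order-preserving maps $z:B\to\{1,\dots,t\}$. Exactly $|E(B)|\binom t{|B|}$ of them are injective, so
$$
\Omega(B)\sim |E(B)|\,t^{|B|}/|B|!\qquad(t\to\infty).
$$
The maps on $I$ form a distributive lattice under pointwise maximum and minimum. In this lattice $\{z(a)=1\}$ is a down-set and $\{z(b)=t\}$ is an up-set. By the FKG inequality [FKG], a down-set and an up-set of a finite distributive lattice are nonpositively correlated under the uniform measure. Thus
$$
\Omega(I)\,\Omega(I-a-b)\le\Omega(I-a)\,\Omega(I-b).
$$
Letting $t\to\infty$ gives
$$
\frac{|E(I)|\,|E(I-a-b)|}{(j+1)!\,(j-1)!}\le\frac{|E(I-a)|\,|E(I-b)|}{j!\,j!},
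$$
which is (1.4). □

We shall split $X$ in two ways.

*By tails.* Group the members of $X$ according to $e(j+1),\dots,e(n)$. Deleting the common tail identifies each group with a set $Y\subseteq E(I)$, where $I$ is an ideal with $j$ elements. We call these sets the *$j$-classes* of $X$. With $C_k(Y)$ computed in $E(I)$,
$$
\sum_YC_k(Y)=C_k(X),\qquad 1\le k<j.\tag{1.5}
$$

*By heads.* Group the members of $X$ according to $e(1),\dots,e(i)$. Each group becomes a set $Y$ of extensions of the remaining poset on $n-i$ elements, and
$$
\sum_YC_k(Y)=C_{i+k}(X),\qquad1\le k<n-i.\tag{1.6}
$$

Define
$$
D(X)=\max_{\varphi:A\to[0,1]}\ \sum_{e\in X}\big(\varphi(e(1))-q_A(\varphi)\big).
$$
If $p$ is the distribution of $e(1)$ for uniform $e\in X$, then
$$
D(X)=|X|\sum_a\big(p(a)-q_A(a)\big)_+ ,
$$
where $u_+=\max\{u,0\}$. Define $D^*(X)$ in the same way, using the last element of an extension in place of the first. Passing to the dual poset exchanges $D$ with $D^*$, and $C_k$ with $C_{n-k}$.

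**Lemma 2.** *For every $X\subseteq E$,*
$$
D(X)\le\sum_{k=1}^{n-1}\frac{n-k}{n}\,C_k(X),\qquad
D^*(X)\le\sum_{k=1}^{n-1}\frac kn\,C_k(X).\tag{1.7}
$$

*Proof.* We prove both inequalities for all posets by induction on $n$. For $n\le2$ all terms vanish, except when $A$ is a two-element antichain and $|X|=1$. In that case both sides of each inequality equal $1/2$.

Let $n\ge3$. Denote by $\Delta$ and $\Delta^*$ the left side minus the right side in the two inequalities. For $\varphi:A\to[0,1]$, telescoping gives
$$
\sum_{e\in X}\big(\varphi(e(1))-q_A(\varphi)\big)=\sum_{j=1}^{n-1}S_j,\qquad
S_j=\sum_{e\in X}\big(q_{I_j(e)}(\varphi)-q_{I_{j+1}(e)}(\varphi)\big).
$$

Consider a $(j+1)$-class $Y\subseteq E(I)$. For $b$ maximal in $I$, put $\chi(b)=q_{I-b}(\varphi)$. By Lemma 1, the vector $u_b=(j+1)q_I-jq_{I-b}$ is a probability distribution. Since
$$
\chi(b)=\frac{(j+1)q_I(\varphi)-u_b(\varphi)}j,
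$$
all values of $\chi$ lie in one interval of length $1/j$. The mean of $\chi(e(j+1))$ over $E(I)$ is $q_I(\varphi)$. Hence the contribution of $Y$ to $S_j$ satisfies
$$
\sum_{e\in Y}\big(\chi(e(j+1))-q_I(\varphi)\big)\le D^*(Y)/j.
$$

For $j\le n-2$, the induction hypothesis and (1.5) now give
$$
S_j\le\frac1{j(j+1)}\sum_{k\le j}k\,C_k(X).
$$
For $j=n-1$ the only class is $X$ itself, and the same estimate holds with $\Delta^*/(n-1)$ added on the right. Sum over $j$, using
$$
\sum_{j=k}^{n-1}\frac k{j(j+1)}=\frac{n-k}n,
$$
and maximize over $\varphi$. The result is $\Delta\le\Delta^*/(n-1)$. The same argument in the dual poset gives $\Delta^*\le\Delta/(n-1)$. Therefore $\Delta\le\Delta/(n-1)^2$. As $n\ge3$, this forces $\Delta\le0$, and then $\Delta^*\le0$. □

The two lemmas together yield a bound on relative entropy.

**Lemma 3.** *Let $X$ be nonempty, let $p$ be the distribution of $e(1)$ for uniform $e\in X$, and put $q=q_A$. Then*
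$$
\sum_{a:\,p(a)>0}p(a)\ln\frac{p(a)}{q(a)}\le\sum_{j=1}^{n-1}w_j\min\{1,\ \beta_1+\dots+\beta_j\}.\tag{1.8}
$$

*Proof.* Put $s_j=\beta_1+\dots+\beta_j$ and
$$
F(t)=\sum_a\big(t\,p(a)-n\,q(a)\big)_+,\qquad1\le t\le n.
$$
This function is convex, and its slopes lie in $[0,1]$.

For an integer $j\in[1,n]$, let $p_j$ be the mean of $q_{I_j(e)}$ over $e\in X$. Repeated use of Lemma 1 gives $jp_j\le nq$. Applying Lemma 2 to the $j$-classes $Y$ of $X$, we obtain
$$
F(j)\le j\sum_a\big(p(a)-p_j(a)\big)_+\le\frac j{|X|}\sum_YD(Y)\le\sum_{k<j}(j-k)\beta_k=s_1+\dots+s_{j-1}.\tag{1.9}
$$
In particular, $F(1)=0$.

Let $G$ be the continuous function on $[1,n]$ with $G(1)=0$ and slope $\min\{1,s_j\}$ on $[j,j+1]$. We check by induction that $F(j)\le G(j)$ for $j=2,\dots,n$. If $s_{j-1}\le1$, this is (1.9). If $s_{j-1}>1$, then
$$
F(j)\le F(j-1)+1\le G(j-1)+1=G(j).
$$
By the convexity of $F$, it follows that $F\le G$ on all of $[1,n]$.

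For every $v\ge1$,
$$
\ln\frac nv\le\frac{(n-v)_+}n+\int_1^n\frac{(t-v)_+}{t^2}\,dt .
$$
Indeed, equality holds for $v\le n$, and the left side is negative for $v>n$. Take $v=nq(a)/p(a)$, which is at least $1$ because $F(1)=0$. Multiplying by $p(a)$ and summing, we bound the left side of (1.8) by
$$
\frac{F(n)}n+\int_1^n\frac{F(t)}{t^2}\,dt\ \le\ \frac{G(n)}n+\int_1^n\frac{G(t)}{t^2}\,dt=\int_1^n\frac{G'(t)}t\,dt .
$$
The last integral is the right side of (1.8). □

*Proof of Theorem 2.* For $e\in X$, let $X_i(e)$ and $E_i(e)$ consist of the members of $X$ and of $E$ that agree with $e$ in the first $i$ positions. Then
$$
\ln\frac{|E|}{|X|}=\sum_{i=1}^{n-1}\ln\frac{|X_i(e)|\,/\,|X_{i-1}(e)|}{|E_i(e)|\,/\,|E_{i-1}(e)|}.
$$
Average this identity over $e\in X$. To estimate the $i$-th term, group $X$ by heads of length $i-1$. The mean of that term over a group $Y$ is the left side of (1.8) for $Y$. Its mean over $X$ is therefore at most
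$$
\sum_Y\frac{|Y|}{|X|}\sum_{d=1}^{n-i}w_d\min\Big\{1,\ \frac{C_1(Y)+\dots+C_d(Y)}{|Y|}\Big\}.
$$
By (1.6) and the concavity of $\min\{1,\cdot\}$, this is at most
$$
\sum_{d=1}^{n-i}w_d\min\{1,\ \beta_i+\dots+\beta_{i+d-1}\}.
$$
Summing over $i$ gives (1.3). □

It remains to maximize the right side of (1.3) for a given value of $\sum\beta_k$. Rounding with a random shift does this.

*Proof of Theorem 1.* Write $c(X)=r-1+\theta$, where $r$ is an integer and $0\le\theta<1$. Put $y_i=\beta_1+\dots+\beta_{i-1}$, so that $0=y_1\le\dots\le y_n=c(X)$.

Choose $u$ uniformly in $[0,1)$, and divide the positions $1,\dots,n$ into intervals according to the value of $\lfloor y_i+u\rfloor$. Positions $i<j$ fall in different intervals with probability $\min\{1,y_j-y_i\}$. So the right side of (1.3) is the expected sum of $w_{j-i}$ over the separated pairs.

Telescoping shows that
$$
\sum_{1\le i<j\le m}w_{j-i}=\ln m!.\tag{1.10}
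$$
Hence, if the intervals have lengths $n_1,n_2,\dots$, the sum over the separated pairs equals $\ln\big(n!/(n_1!\,n_2!\cdots)\big)$. There are at most $r$ intervals when $u<1-\theta$, and at most $r+1$ otherwise. Theorem 2 thus gives
$$
\ln(1/x)\le(1-\theta)\ln M(n,r)+\theta\ln M(n,r+1)=\Lambda_n(c(X)),
$$
which is the first inequality in (1.2).

Let $\lambda(y)$, $y\ge0$, interpolate $\ln(1+y)$ linearly between the integers. Since $M(n,r)\le r^n$,
$$
\Lambda_n(y)\le n\lambda(y).\tag{1.11}
$$
By concavity, $\lambda(y)\le y\ln2$ and $\lambda(y)\le\ln(1+y)$. This proves the second inequality in (1.2). □

For sets of density near $1/2$ and large $n$, it is better to use Lemma 2 directly.

**Theorem 3.** *For every poset with $n$ elements and every nonempty $X\subseteq E$ of density $x$,*
$$
c(X)\ge\frac{2(1-x)}{n\ln2}.
$$
*Consequently, if $|E|>1$, then*
$$
\alpha\ge\frac1{2\ln2}\cdot\frac1{n(n-1)}.
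$$

*Proof.* For $e\in E$, let $f_i(e)$ be the proportion of members of $X$ among the extensions that agree with $e$ in the first $i$ positions. Thus $f_0=x$, and $f_{n-1}$ is the indicator of $X$. In the notation of Lemma 3,
$$
\sum_{e\in E}|f_1(e)-f_0(e)|=|X|\sum_a|p(a)-q(a)|=2D(X).
$$
Apply this identity and Lemma 2 to each group with a common head of length $i$. By (1.6),
$$
\sum_{e\in E}|f_{i+1}(e)-f_i(e)|\le2\sum_{k>i}\frac{n-k}{n-i}\,C_k(X).
$$
Since $\sum_e|f_{n-1}(e)-f_0(e)|=2|X|(1-x)$, summing over $i$ gives
$$
|X|(1-x)\le\sum_kC_k(X)\sum_{i=0}^{k-1}\frac{n-k}{n-i}\le\sum_kC_k(X)\,(n-k)\ln\frac n{n-k}.
$$
The dual poset gives the same estimate with the coefficients $k\ln(n/k)$. Add the two estimates and use
$$
k\ln\frac nk+(n-k)\ln\frac n{n-k}\le n\ln2 .
$$
We get $2|X|(1-x)\le C(X)\,n\ln2$, and both assertions follow. □

**Remark 2.** Theorem 3 improves the bound $c(X)\ge1/n$ by the factor $1/\ln2$. For the antichain, the permutations in which $1$ precedes $2$ form a set of density $1/2$ with $c(X)=2/n$. So the least value of $n(n-1)\alpha$ lies between $1/(2\ln2)\approx0.72$ and $1$. Whether it equals $1$ is left open.

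## 2. An application to the edge-isoperimetric problem for the permutahedron

From now on $A$ is the antichain. The neighbour graph on its $n!$ extensions is the graph of the permutahedron. Put
$$
i_n(N)=\min\{c(X):|X|=N\}.
$$

Collares, Doolittle and Erde [CDE] study this function, and note that the problem appears as an open one in Harper's monograph [Ha]. By embedding the permutahedron in a cube, they prove
$$
i_n(N)\ge n-1-\log_2N.\tag{2.1}
$$
Faces whose blocks have at most two elements attain (2.1), and larger sets are discussed in [CDE, Section 3]. For $N\le2^{\lfloor n/2\rfloor}$, Theorem 1 coincides with (2.1). However, (2.1) is vacuous from $N=2^{n-1}$ on, whereas Theorem 1 remains asymptotically sharp for all $N=o(n!)$.

**Theorem 4.**

(a) *Let $1\le r\le n$ and $N=n!/M(n,r)$. Then $i_n(N)=r-1$, and the minimizing sets are exactly the faces with $r$ balanced blocks.*

(b) *For every $\varepsilon>0$ there is $\delta>0$ such that, for all $n$ and all integers $1\le N\le\delta\,n!$,*
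$$
\psi_n(N/n!)\le i_n(N)\le(1+\varepsilon)\,\psi_n(N/n!).
$$

For example, when $3$ divides $n$, the faces that are products of $n/3$ hexagons are the only optimal sets of size $6^{n/3}$.

*Proof of (a).* The value of $i_n(N)$ follows from Theorem 1 and Remark 1. To identify the minimizers, we give a second proof of (1.3) for the antichain, in which equality is easy to trace.

For $e\in X$, let $L_i(e)$ be the largest $l\le n-i+1$ such that $e(i)$ can be moved to each of the positions $i,\dots,i+l-1$ without leaving $X$. Here a *move* preserves the relative order of all other elements.

Given $g\in X_i(e)$ and $1\le l\le L_i(g)$, move $g(i)$ to position $i+l-1$. The moved element is always $e(i)$, so this defines an injection
$$
\{(g,l):g\in X_i(e),\ 1\le l\le L_i(g)\}\longrightarrow X_{i-1}(e).\tag{2.2}
$$
Thus $|X_{i-1}(e)|/|X_i(e)|$ is at least the mean of $L_i$ over $X_i(e)$. For uniform $e\in X$, Jensen's inequality gives
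$$
\ln|X|=\sum_{i=1}^n\mathbf E\ln\frac{|X_{i-1}(e)|}{|X_i(e)|}\ \ge\ \sum_{i=1}^n\mathbf E\ln L_i=\sum_{i<j}w_{j-i}\,\mathbf P(L_i>j-i).\tag{2.3}
$$

If $L_i(e)=l\le n-i$, then moving $e(i)$ to position $i+l-1$ produces a member of $X$ whose $(i+l-1)$-neighbour is outside $X$. For fixed $i$ and $l$ this operation is injective. Hence $\mathbf P(L_i=l)\le\beta_{i+l-1}$, and
$$
\mathbf P(L_i>j-i)\ge1-\min\{1,\ \beta_i+\dots+\beta_{j-1}\}.
$$
Together with (2.3) and (1.10), this proves (1.3) again.

Now suppose that $|X|=N$ and $c(X)=r-1$. The proof of Theorem 1 forces equality in (1.3), and hence in (2.3). By the strict concavity of the logarithm,
$$
L_i\text{ is constant on }X_i(e)\text{ and (2.2) is onto, for all }i\text{ and all }e\in X.\tag{2.4}
$$
We show by induction on $n$ that (2.4) makes $X$ a face.

Let $B$ be the set of first elements of members of $X$. For $a\in B$, let $L(a)$ be the common value of $L_1$ on the members beginning with $a$. By (2.4) with $i=1$:

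- in every member of $X$, the element $a$ is in one of the first $L(a)$ positions;
- it can be moved to any of these positions without leaving $X$;
- it is first in a fraction $1/L(a)$ of the members of $X$.

Suppose that $L(a)<L(b)$ for some $a,b\in B$. Starting from any member of $X$, move $b$ to position $L(a)+1$, then $a$ to position $L(a)$, and finally $b$ to position $1$. All three moves stay in $X$. But $a$ ends in position $L(a)+1$, a contradiction.

So all the numbers $L(a)$ have one value $l$, and $|B|=l$ because the fractions $1/L(a)$ sum to one. Therefore $B$ fills the first $l$ positions of every member of $X$, and can be rearranged there freely. If $l=n$, then $X$ is a face with one block. Otherwise $X$ consists of all orders of $B$, each followed by all members of some set $X'$ of permutations of the other elements. Property (2.4) for $i>l$ is the same property for $X'$. By induction $X'$ is a face, and so is $X$.

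This face has $r$ blocks because $c(X)=r-1$, and they are balanced because $|X|=n!/M(n,r)$. □

Faces alone do not prove (b), since they realize only integer values of $c(X)$. We obtain intermediate values by interleaving two faces.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, whenever $1/n!\le x\le\delta$, some nonempty set $Y$ of permutations of $n$ elements satisfies*
$$
|Y|\le x\,n!,\qquad c(Y)\le(1+\varepsilon)\,\psi_n(x).
$$

*Proof.* Write $\psi=\psi_n(x)$. If $\psi\ge1/\varepsilon$, take a face with $\lceil\psi\rceil+1$ balanced blocks. Its density is at most $x$, and $c(Y)=\lceil\psi\rceil\le(1+\varepsilon)\psi$.

Suppose that $\psi<1/\varepsilon$, and put $h=n\psi$. By (1.2) we have $h\ge\log_2(1/\delta)$, so we may assume that $h$ is as large as we wish in terms of $\varepsilon$. Write
$$
t=\lfloor(1+\varepsilon)h\rfloor=(s-1)n+m,\qquad s\ge1,\quad0\le m<n.
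$$
Then $t\ge h$ and $s\le R$, where $R=2+1/\varepsilon$.

Divide the elements into two groups, of sizes $n-m$ and $m$. Split the first group into $s$ balanced blocks and the second into $s+1$, allowing empty blocks. Let $Y$ consist of the permutations in which, within each group, every element of an earlier block precedes every element of a later block. Its density is
$$
x'=\frac1{M(n-m,s)\,M(m,s+1)}.
$$

A transposition leaves $Y$ exactly when it exchanges two elements from different blocks of one group. The order induced on the first group has at most $s-1$ places where the block changes, and the order induced on the second has at most $s$. In a uniform member of $Y$, the two groups are interleaved uniformly. So, for a group of size $l$ and a fixed $i<l$, its $i$-th and $(i+1)$-st elements are adjacent in the whole permutation with probability $\binom{n-1}{l-1}/\binom nl=l/n$. Hence
$$
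c(Y)\le(s-1)\frac{n-m}n+s\,\frac mn=\frac tn\le(1+\varepsilon)\psi .
$$

It remains to check that $x'\le x$. The multinomial expansion of $r^l$ has at most $(l+1)^{r-1}$ terms, so $M(l,r)\ge r^l/(l+1)^{r-1}$. Also $m\le t$, and $n\le t$ if $s\ge2$. Therefore
$$
\begin{aligned}
\ln(1/x')&\ge(n-m)\ln s+m\ln(s+1)-(s-1)\ln(n-m+1)-s\ln(m+1)\\
&\ge n\lambda(t/n)-2R\ln(2h+1).
\end{aligned}
$$
On the other hand, $\ln(1/x)\le n\lambda(h/n)$ by (1.11). On $[0,s]$ the slope of $\lambda$ is at least $\ln(1+1/s)\ge1/(R+1)$. Thus
$$
\ln\frac x{x'}\ge\frac{\varepsilon h-1}{R+1}-2R\ln(2h+1),
$$
and this is positive for large $h$. □

Theorem 1 and Lemma 4 prove the assertion of Remark 1 that $\Phi_n(x)/\psi_n(x)\to1$. For Theorem 4(b) we must also reach a prescribed size.

*Proof of (b).* The lower bound is Theorem 1. For the upper bound, let $\varepsilon<1$, and take $\delta<1/6$ small enough for Lemma 4. Then $n\ge4$.

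We build a set $X$ of size $N$, starting from the empty set. While $d=N-|X|$ is positive, Lemma 4 supplies a nonempty $Y$ with
$$
|Y|\le d,\qquad c(Y)\le(1+\varepsilon)\,\psi_n(d/n!).
$$
Relabelling the $n$ elements preserves $|Y|$ and $C(Y)$. Under a uniformly random relabelling, the expected size of $Y\cap X$ is $|Y||X|/n!\le\delta|Y|$. Choose a relabelling for which $v=|Y-X|\ge(1-\delta)|Y|$, and replace $X$ by $X\cup Y$. Since $\psi_n$ is decreasing, $C(X)$ grows by at most
$$
C(Y)\le\frac{1+\varepsilon}{1-\delta}\,v\,\psi_n(d/n!)\le\frac{1+\varepsilon}{1-\delta}\sum_{d-v<d'\le d}\psi_n(d'/n!).
$$
The process ends with $|X|=N$ and
$$
c(X)\le\frac{1+\varepsilon}{1-\delta}\cdot\frac1N\sum_{d=1}^N\psi_n(d/n!).\tag{2.5}
$$

To estimate this average we bound the slope of $\Lambda_n$. For $r<n$, a largest part in a balanced division of $n$ into $r$ parts has size $b=\lceil n/r\rceil\ge2$. Halving that part gives
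$$
\frac{M(n,r+1)}{M(n,r)}\ge\binom b{\lfloor b/2\rfloor}\ge2^{b/2}.
$$
The last inequality holds for $b=2,3$, and the binomial coefficient at least doubles when $b$ increases by two. So for $r-1<y<r$,
$$
\Lambda_n'(y)\ge\frac n{3r}\ge\frac n{3(1+y)}.
$$
Write $\psi=\psi_n(N/n!)$. Integrating from $\psi$ to $\psi_n(d/n!)$, we find
$$
1+\psi_n(d/n!)\le(1+\psi)(N/d)^{3/n},\qquad1\le d\le N.
$$
The mean of $(N/d)^{3/n}$ over $1\le d\le N$ is at most $\int_0^1u^{-3/n}du=n/(n-3)$. Hence (2.5) yields
$$
c(X)\le\frac{1+\varepsilon}{1-\delta}\Big(1+\frac3{n-3}+\frac3{(n-3)\psi}\Big)\psi .
$$
Here $n!\ge1/\delta$ and $n\psi\ge\log_2(1/\delta)$. For sufficiently small $\delta$, the right side is therefore at most $(1+2\varepsilon)\psi$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

**Remark 3.** The antichain case also says something about an arbitrary poset $B$ on $n$ elements. Let $\bar d$ be the mean number of neighbours of an extension of $B$, so that in equilibrium its order Markov chain moves with probability $\bar d/(2n-2)$. As a set of permutations, $E(B)$ has $c(E(B))=n-1-\bar d$. Theorem 1 gives
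$$
|E(B)|\ge n!\,\exp\big(-\Lambda_n(n-1-\bar d)\big).
$$
The frequency with which the chain moves thus bounds from below the quantity $\log_2|E(B)|$, and with it the worst-case number of comparisons needed to sort $B$. For every integer value of $\bar d$, the bound on $|E(B)|$ is attained by an ordinal sum of antichains of balanced sizes.
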